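# The length of the path to a ham-sandwich cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuation proof of the ham-sandwich theorem moves a hyperplane from the known zero of a model map to a common bisector. We ask how far the hyperplane travels. For $d\ge3$ square-integrable probability densities on the unit ball of $\mathbb R^d$ and a Gaussian random linear model, the expected length of the path to an $\varepsilon$-bisector is $O(\varepsilon^{-2+4/d})$. The constant depends only on $d$ and the $L^2$ norms. The exponent is attained by measurable sets, and no model chosen independently of the data and the accuracy lowers it. Under an $L^p$ bound with $p<2$ the worst-case exponent is strictly larger, and for $p=1$ it is at least $d-2$. For a fixed dimension and a fixed upper bound on the densities, simplicial continuation on a triangulation with about $\varepsilon^{-d}$ simplices makes $O(\varepsilon^{-3+4/d})$ pivots on average, which is sharp for this method.

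## 1. Introduction

Any $d$ masses in $\mathbb R^d$ can be bisected by one hyperplane, and the proof by the Borsuk–Ulam theorem can be made constructive. One takes a model problem whose solution is known and carries that solution along while the model turns into the given problem. Musin [1] develops this argument as a numerical method. Our question concerns the motion itself: how far does the hyperplane travel before it bisects all the masses to within $\varepsilon$?

Let $\rho_1,\dots,\rho_d$ be probability densities on the unit ball $B\subset\mathbb R^d$, where $d\ge3$. A point $x=(a,w)\in S^d\subset\mathbb R\times\mathbb R^d$ describes the oriented hyperplane $w\cdot y=a$. Its imbalances are

$$f_i(x)=\frac12\int\operatorname{sgn}(w\cdot y-a)\,\rho_i(y)\,dy,\qquad 1\le i\le d.\tag{1}$$

We call $x$ an *$\varepsilon$-bisector* if $\|f(x)\|\le\varepsilon$. A *model* is a continuous odd map $g:S^d\to\mathbb R^d$ with exactly one pair of zeros. Continuation follows the zeros of

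$$F(x,t)=(1-t)g(x)+tf(x),\qquad 0\le t\le1,\tag{2}$$

starting at $t=0$. The work estimates of [1, Section 3] depend on derivatives and inverse Jacobians along the branch being followed. We bound the length of that branch in terms of the accuracy and the size of the densities.

**An exponent below two.** Take $g(x)=Ax$ with a Gaussian random matrix $A$, and let $M=\max_i\|\rho_i\|_2$. Theorem 3.1 bounds the expected length of the path to an $\varepsilon$-bisector by

$$C_d\,(M/\varepsilon)^{\beta},\qquad \beta=2-\frac4d .$$

No smoothness, separation, or rank condition is imposed. In particular, the bound applies to any $d$ measurable subsets of $B$ of positive volume. Although the search space has dimension $d$, the exponent stays below two.

The exponent has a simple interpretation. Hyperplanes that nearly bisect one mass behave like a $(d-1)$-dimensional family. Orthogonality allows oscillations of size $\varepsilon$ throughout this family only at scales $h\gtrsim\varepsilon^{2/d}$. A curve that fills the family at resolution $h$ has length $h^{2-d}$.

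**Long paths.** Theorem 4.1 shows that such a curve can be forced. The order $\varepsilon^{-\beta}$ is attained by sets occupying half of $B$, for every fixed probability distribution on models, linear or not. The same construction gives a larger exponent under an $L^p$ bound with $p<2$, so square integrability is the exact threshold for the rate. Theorem 4.2 gives a single collection of bounded densities for which the path to an exact bisector has infinite length from almost every linear model.

**Relation to earlier work and computational cost.** Simplicial proofs of the Borsuk–Ulam theorem are due to Meyerson and Wright [2] and Bárány [3]. We analyze a standard method of this kind and make no claim to the method itself. Renegar [4] studied average pivot counts for piecewise-linear (PL) path following.

Our upper bound draws on three known ideas. These are the $L^2$ smoothing of the Radon transform [5, Section II.5], the adaptive partitions of Birman and Solomyak [6], and the study of level sets through local polynomial approximation [7, 8]. Positivity of the masses supplies a further gain, which is needed for the sharp exponent. The nested oscillations in our lower bound follow the pattern of the Klee–Minty cube [9] and of Nesterov's Chebyshev–Rosenbrock function [10]. The main task there is to realize them by half-space masses.

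For general Lipschitz maps, the cost of finding an approximate fixed point has an exponent that grows linearly with the dimension [11]. The exact ham-sandwich algorithms for point sets [12] and for polytopal measures [13] also have exponents that grow with $d$. The same is true of the approximation method that applies [12] to a sample of size $O(\varepsilon^{-2})$. Linear time is known for well-separated point sets [14].

For bounded densities in arbitrary position, Theorem 3.2 gives $O(\varepsilon^{-3+4/d})$ expected pivots. Corollary 3.7 finds an $\varepsilon$-bisector from samples, with probability at least $3/4$, in $O(\varepsilon^{-6})$ arithmetic operations. We know of no earlier running time for this problem whose exponent is independent of $d$. Our constants do depend on $d$. When the dimension is part of the input, the exact discrete problem is PPA-complete [15].

Section 2 describes the method and reduces its pivot count to an integral. Section 3 estimates this integral, and Section 4 constructs long paths.

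## 2. Zero paths and PL continuation

The map $f$ need not be differentiable. We therefore define length without rank hypotheses and obtain paths as limits of PL paths.

Throughout, $d\ge3$ and $0<\varepsilon<1/2$. Formula (1) defines a continuous odd map on $\mathbb R^{d+1}\setminus\{0\}$ that is constant on rays. Vector norms are Euclidean, and $|B|$ is the volume of $B$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $d$. We write $g_A(x)=Ax$, where $A$ is a $d\times(d+1)$ matrix with independent standard normal entries.

Consider continuous paths $(x(\cdot),t(\cdot))$ in $F^{-1}(0)$ that start at $t=0$ and end at an $\varepsilon$-bisector. Let $L_\varepsilon(f,g)$ be the infimum of the lengths of $x(\cdot)$ in $S^d$, with value $\infty$ if there is no such path. In the regular case of [1, Theorem 2.2], this is the distance traveled by $x$ along the selected arc up to its first $\varepsilon$-bisector.

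**Lemma 2.1 (Limits of approximate paths).** *Suppose that paths $x_j:[0,1]\to S^d$ satisfy*

$$g(x_j(0))\to0,\qquad \limsup_j\|f(x_j(1))\|\le\varepsilon,\qquad \max_s\min_t\|F(x_j(s),t)\|\to0 .$$

*Then $L_\varepsilon(f,g)\le\liminf_j\operatorname{length}(x_j)$. In particular, $L_\varepsilon$ is lower semicontinuous under uniform convergence of $f$ and $g$.*

*Proof.* Pass to a subsequence realizing the lower limit, which we may assume finite, and use constant-speed parametrizations. By the Arzelà–Ascoli theorem, a further subsequence converges uniformly to a path whose length is at most that limit. This path starts at a zero of $g$, and each of its points is a zero of some $F(\cdot,t)$.

Stop it at its first $\varepsilon$-bisector. If this is the initial point, then $L_\varepsilon=0$. Otherwise $f\ne0$ on the stopped path, and $t=\|g\|/(\|g\|+\|f\|)$ lifts it continuously to $F^{-1}(0)$. ∎

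For the rest of this section assume $\rho_i\le K$, where $K\ge1$. Replace the sphere by

$$\Sigma=\partial\big([-d,d]\times[-1,1]^d\big).$$

For a dyadic number $\ell\in\{1,\frac12,\frac14,\dots\}$, let $\mathcal D_\ell$ be the set of $d$-dimensional cubes into which the lattice $\ell\mathbb Z^{d+1}$ divides $\Sigma$.

On the two facets $a=\pm d$, the map $f$ is constant. On the other facets $\|w\|\ge1$. There the signs in (1) at two points of a cube $Q\in\mathcal D_\ell$ differ only in a slab of width $C\ell$. Hence, for some $C_0=C_0(d)\ge1$,

$$\operatorname{osc}_Qf:=\operatorname{diam}f(Q)\le C_0K\ell.\tag{3}$$

Call a dyadic mesh $\eta$ *admissible* if $8C_0K\eta\le\varepsilon$.

Give $\Sigma$ the Freudenthal triangulation of mesh $\eta$, which is centrally symmetric. Let $f_\eta$ be the PL interpolant of $f$. We allow the method to use inexact vertex values $\tilde f(v)$. They must be odd, must not depend on $A$, and must satisfy

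$$\|\tilde f(v)-f(v)\|\le\varepsilon/8,\qquad \|(\tilde f-f)(v)-(\tilde f-f)(v')\|\le\varepsilon\eta\tag{4}$$

for all vertices $v$ and edges $vv'$. We write $\tilde f$ also for their PL extension.

A $d$-simplex is *terminal* if it has a vertex with $\|\tilde f(v)\|\le3\varepsilon/4$. For $x,x'$ in one simplex, (3) and (4) give $\|\tilde f(x')-f(x)\|\le\varepsilon/4$. Thus every point of a terminal simplex is an $\varepsilon$-bisector. On a nonterminal simplex,

$$\|f(x)\|>\varepsilon/2,\qquad \|\tilde f(x')\|\ge\|f(x)\|/2.\tag{5}$$

Order the antipodal pairs of vertices, say lexicographically. For a simplex $\sigma=[v_0,\dots,v_d]$ written in this order, divide $\sigma\times[0,1]$ into the simplices

$$[(v_0,0),\dots,(v_j,0),(v_j,1),\dots,(v_d,1)],\qquad 0\le j\le d.$$

Assign the value $Av$ to $(v,0)$ and $\tilde f(v)$ to $(v,1)$, and extend affinely. A zero over $\sigma$ at height $t$ satisfies

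$$(1-t)Au+t\tilde f(v)=0\quad\text{for some }u,v\in\sigma.\tag{6}$$

The *PL method* starts at a zero with $t=0$, follows zero segments, and stops when it first arrives over a terminal simplex. Let $T$ be the number of segments followed, or *pivots*. Each pivot needs at most one new value of $\tilde f$.

For a matrix $X$, let $J_k(X)$ be the Euclidean norm of the vector of its $k\times k$ minors, with $J_0=1$. Expanding the minors gives

$$J_k(X+Y)\le C\sum_{j=0}^kJ_j(X)\|Y\|^{k-j}.\tag{7}$$

**Proposition 2.2 (Termination and pivot count).** *For an admissible mesh and values satisfying (4), the PL method almost surely reaches a terminal simplex, and*

$$\mathbb E\,T\le\frac C\eta\sum_{k=0}^{d-1}\int_{\Sigma\cap\{\|f\|>\varepsilon/2\}}\frac{J_k(Df_\eta)}{\|f\|^k}.$$

*Proof.* The vertices of a simplex of $\Sigma$ are linearly independent, so their images under $A$ have a joint density. In a $(d-1)$-face of the cylinder, the bottom values are therefore almost surely linearly independent modulo the span of the top values. Such a face has no zero with $t<1$. By (5), there is no zero with $t=1$ over a nonterminal simplex.

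It follows that each $(d+1)$-simplex over a nonterminal simplex contains either no zero or one zero segment joining interior points of two $d$-faces; see the proof of [1, Proposition 2.7]. The method never repeats a segment. If it returned to $t=0$, it would join the two antipodal model zeros by an arc. The antipodal map would reverse this arc and so have a fixed point. Hence the method reaches a terminal simplex.

Each pivot ends on a new $d$-face over a nonterminal simplex $\sigma$, and this face has both bottom and top vertices. Fix such a face. Its bottom and top vertices span faces $\sigma_0,\sigma_1$ of $\sigma$ of dimensions $d-1-k$ and $k$, for some $0\le k\le d-1$.

One coordinate is constant on $\sigma$ and equals $\pm1$ or $\pm d$. Separate the corresponding column of $A$ and write $Au=b+A'u$ on $\sigma$. The Gaussian vector $b$ is independent of $A'$ and has density at most $Ce^{-\|b\|}$. If the face has an interior zero, then $-b$ lies in the image of

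$$\Theta(u,v,\tau)=A'u+\tau\tilde f(v),\qquad (u,v,\tau)\in\sigma_0\times\sigma_1\times(0,\infty).$$

The Jacobian of $\Theta$ is at most $\|A'\|^{d-1-k}\tau^kJ_k(D\tilde f|_\sigma)\|\tilde f(v)\|$. The density of $-b$ at $\Theta(u,v,\tau)$ is at most $Ce^{C\|A'\|}e^{-\tau\|\tilde f(v)\|}$. Apply the area formula, integrate in $\tau$, and average over $A'$. By (5), the probability of an interior zero is at most

$$C\eta^{d-1}J_k(D\tilde f|_\sigma)\max_\sigma\|\tilde f\|^{-k}\le\frac C\eta\int_\sigma\frac{J_k(D\tilde f)}{\|f\|^k}.$$

Finally, (4) and (5) give $\|D\tilde f-Df_\eta\|\le C\varepsilon\le C\|f\|$ on $\sigma$. Apply (7) and sum over the boundedly many faces above each $\sigma$. ∎

## 3. Length and number of pivots

We now estimate the integral in Proposition 2.2. Recall that $\beta=2-4/d$ and $M=\max_i\|\rho_i\|_2$. Note that $M\ge|B|^{-1/2}$, and that $M\le\sqrt K$ when $\rho_i\le K$.

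**Theorem 3.1 (Expected length).** *Let $d\ge3$, and let $\rho_1,\dots,\rho_d\in L^2(B)$ be probability densities. For $0<\varepsilon<1/2$,*

$$\mathbb E\,L_\varepsilon(f,g_A)\le C(M/\varepsilon)^{\beta}.$$

**Theorem 3.2 (Expected number of pivots).** *Suppose in addition that $\rho_i\le K$, where $K\ge1$. For every admissible mesh $\eta$ and values satisfying (4),*

$$\mathbb E\,T\le C\eta^{-1}(M/\varepsilon)^{\beta}.$$

*For the largest admissible mesh this is at most $CKM^\beta\varepsilon^{-3+4/d}$.*

Until the proofs of these theorems, the densities are bounded by $K$ and $\eta$ is admissible. Sums over $\delta$ and $\ell$ run over dyadic numbers.

### 3.1. Polynomial approximation and monotonicity

For a cube $Q\in\mathcal D_\ell$, let $P_Q$ be a best uniform approximation to $f$ on $Q$ by polynomial maps of degree at most $d$. Put $e_Q=\sup_Q\|f-P_Q\|$. Then $e_Q\le\operatorname{osc}_Qf$, and $e_{Q'}\le e_Q$ for $Q'\subset Q$.

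**Lemma 3.3 (Square sum of errors).** *For every dyadic $\ell$, we have $\sum_{Q\in\mathcal D_\ell}e_Q^2\le CM^2\ell$.*

*Proof.* It suffices to treat one component $f_i$ on the facet $w=(w',1)$. Choose a real Schwartz function $\psi$ on $\mathbb R$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\Psi=\frac12\operatorname{sgn}*\,\psi$ and $\varphi(s)=\Psi(s)-\Psi(s/2)$. Then $\varphi$ is a Schwartz function with spectrum in $\frac12\le|\lambda|\le2$. Telescoping gives $f_i=u_*+\sum_{\delta\le1}u_\delta$ pointwise, where

$$u_*=\int\Psi\Big(\frac{w\cdot y-a}2\Big)\rho_i(y)\,dy,\qquad u_\delta=\int\varphi\Big(\frac{w\cdot y-a}\delta\Big)\rho_i(y)\,dy.$$

Each derivative of $u_*$ is bounded independently of $\rho_i$.

A derivative of $u_\delta$ of order $m$ in $(a,w')$ equals $\pm\delta^{-m}$ times an integral of the same form. In it, $\varphi$ is replaced by $\varphi^{(m)}$, and $\rho_i$ by its product $\rho^*$ with a monomial in $y$. Thus $|\rho^*|\le\rho_i$. By Plancherel's theorem in $a$, the squared $L^2$ norm of this derivative is at most

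$$C_m\delta^{2-2m}\int_{1/2\le\delta|\lambda|\le2}\int_{\mathbb R^{d-1}}|\widehat{\rho^*}(\lambda w',\lambda)|^2\,dw'\,d\lambda\le C_mM^2\delta^{d+1-2m}.$$

Here we used the substitution $(w',\lambda)\mapsto(\lambda w',\lambda)$, whose Jacobian is $|\lambda|^{d-1}$. The Sobolev inequality on a cube of side $\delta$ reads $\sup_Q|u|^2\le C\sum_{j\le d}\delta^{2j-d}\int_Q\|D^ju\|^2$. Hence

$$\sum_{Q\in\mathcal D_\delta}\sup_Q\|D^mu_\delta\|^2\le C_mM^2\delta^{1-2m},\tag{8}$$

where the sum is over the cubes of this facet.

On $Q\in\mathcal D_\ell$, discard the terms with $\delta\le\ell$ and replace the other terms by Taylor polynomials of degree $d$. Minkowski's inequality and (8), with $m=0$ and $m=d+1$, bound the Euclidean norm of the vector of errors by

$$CM\sum_{\delta\le\ell}\delta^{1/2}+CM\sum_{\delta>\ell}\Big(\frac\ell\delta\Big)^{d+1}\Big(\frac\delta\ell\Big)^{d/2}\delta^{1/2}+C\ell^{d+1}\ell^{-d/2}\le CM\ell^{1/2}.\qquad∎$$

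Fix $r$ with $\varepsilon\le r\le\sqrt d$, and put

$$\Omega=\{x\in\Sigma:\|f(x)\|\le r\},\qquad \omega_Q=\min\{r,\operatorname{osc}_Qf\}.$$

The next lemma uses positivity of the densities.

**Lemma 3.4 (Oscillation near the median).** *The sum of $\omega_Q$ over the cubes $Q\in\mathcal D_\ell$ that meet $\Omega$ is at most $Cr\ell^{1-d}$.*

*Proof.* Let $\bar f_i$ be $f_i$ truncated to $[-2r,2r]$. If $Q$ meets $\Omega$, then $\omega_Q\le\sum_i\operatorname{osc}_Q\bar f_i$. The facets $a=\pm d$ contribute nothing. The other cubes form $O(\ell^{1-d})$ columns, each consisting of the cubes $[a,a+\ell]\times Q'$ with a fixed $Q'$.

Choose $w_0\in Q'$. For $w\in Q'$ and $y\in B$ we have $|(w-w_0)\cdot y|\le d\ell$. Since $\rho_i\ge0$, the values of $\bar f_i$ on $[a,a+\ell]\times Q'$ lie between $\bar f_i(a+(d+1)\ell,w_0)$ and $\bar f_i(a-d\ell,w_0)$. These differences telescope along the column, with sum at most $4(2d+1)r$. ∎

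### 3.2. Jacobians on a sublevel set

For $Q\in\mathcal D_\ell$ with $\ell\ge\eta$, collect the errors at all finer scales in

$$E_Q=\sum_{\eta\le\delta\le\ell}\Big(\sum_{Q'\in\mathcal D_\delta,\ Q'\subset Q}e_{Q'}^2\Big)^{1/2}.$$

Lemma 3.3 and Minkowski's inequality give

$$\sum_{Q\in\mathcal D_\ell}E_Q^2\le CM^2\ell.\tag{9}$$

**Lemma 3.5 (One cube).** *For $Q\in\mathcal D_\ell$, $\ell\ge\eta$, and $0\le k\le d-1$,*

$$\int_{Q\cap\Omega}J_k(Df_\eta)\le C\ell^{d-k}(\omega_Q+E_Q)^k.$$

*Proof.* Put $s=\omega_Q+E_Q$. Let $x$ be interior to a simplex in $Q$, and let $Q_\delta\in\mathcal D_\delta$ be the cube containing $x$. We first show that

$$\|Df_\eta(x)-DP_Q(x)\|\le CR(x),\qquad R(x)=\frac s\ell+\sum_{\eta\le\delta\le\ell}\frac{e_{Q_\delta}}\delta.\tag{10}$$

Write $I$ for interpolation on this simplex. The partial derivatives of $Iu$ are difference quotients of $u$ along its edges. We have

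$$f_\eta-P_Q=I(f-P_{Q_\eta})+\sum_{\eta<\delta\le\ell}I(P_{Q_{\delta/2}}-P_{Q_\delta})+(IP_Q-P_Q).$$

The derivative of the first term is at most $Ce_{Q_\eta}/\eta$. The polynomial in the $\delta$th summand is bounded by $2e_{Q_\delta}$ on $Q_{\delta/2}$. Markov's inequality for polynomials bounds its derivative there by $Ce_{Q_\delta}/\delta$.

Since $\operatorname{osc}_QP_Q\le3\operatorname{osc}_Qf$, the derivative of the last term is at most

$$C\eta\sup_Q\|D^2P_Q\|\le C\eta\ell^{-2}\operatorname{osc}_Qf.$$

By (3), $(\eta/\ell)\operatorname{osc}_Qf\le\min\{\operatorname{osc}_Qf,\,C_0K\eta\}\le\omega_Q$. This proves (10).

For $0\le j\le k$, let $\nu$ be the measure on $Q\cap\Omega$ with density $J_j(DP_Q)$. By (7) and (10), it suffices to prove that $\int R^{k-j}\,d\nu\le Cs^k\ell^{d-k}$.

The set $P_Q(Q\cap\Omega)$ has diameter at most $2\omega_Q+2e_Q\le2s$. Choose a $j\times j$ minor of $DP_Q$ and fix the other $d-j$ variables. The minor is then the Jacobian of a polynomial map $\mathbb R^j\to\mathbb R^j$. By Bézout's theorem, each point has at most $d^j$ nondegenerate preimages under this map. The area formula bounds the integral of the absolute minor over the slice of $Q\cap\Omega$ by $Cs^j$. Integrating in the remaining variables gives

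$$\nu(Q')\le Cs^j\delta^{d-j}\qquad(Q'\in\mathcal D_\delta,\ Q'\subset Q).\tag{11}$$

This settles the case $j=k$.

If $j<k$, put $m=d-j$. Then $m\ge2$ and $m>k-j$. By (11),

$$\|R\|_{L^m(\nu)}\le Cs^{j/m}\Big(s+\sum_{\eta\le\delta\le\ell}\Big(\sum_{Q'\in\mathcal D_\delta,\ Q'\subset Q}e_{Q'}^m\Big)^{1/m}\Big)\le Cs^{1+j/m}.$$

Hölder's inequality now gives

$$\int R^{k-j}\,d\nu\le C(s^{1+j/m})^{k-j}(s^j\ell^m)^{1-(k-j)/m}=Cs^k\ell^{d-k}.\qquad∎$$

**Proposition 3.6 (Sublevel estimate).** *For $\varepsilon\le r\le\sqrt d$ and $0\le k\le d-1$,*

$$r^{-k}\int_{\Omega}J_k(Df_\eta)\le C(M/r)^\beta.$$

*Proof.* Let $h$ be the largest dyadic number not exceeding $\min\{1,(r/M)^{2/d}\}$. Since $r/M\le C$, the quantities $h^{-d}$ and $M^2/r^2$ are comparable. Also $\eta\le\min\{1,r/M\}$, so $\eta\le h$.

Start with $\mathcal D_h$ and repeatedly subdivide every cube with $E_Q>r$. A cube of side $\eta$ has $E_Q=e_Q\le\varepsilon/8$, so the process stops at side at least $\eta$. Every final cube has $\omega_Q\le r$ and $E_Q\le r$.

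Use Lemma 3.5 and the inequality $z^k\le1+z^{d-1}$ with $z=(\omega_Q+E_Q)/(r\ell)$. Since $d-1\ge2$, a final cube of side $\ell$ satisfies

$$r^{-k}\int_{Q\cap\Omega}J_k(Df_\eta)\le C\ell^d+C\ell\Big(\frac{\omega_Q+E_Q}r\Big)^{d-1}\le C\ell^d+C\ell\Big(\frac{\omega_Q}r+\frac{E_Q^2}{r^2}\Big).$$

Sum over the final cubes meeting $\Omega$. The terms $C\ell^d$ have bounded sum. For cubes of side $h$, Lemma 3.4 and (9) bound the sum of the remaining terms by $C(h^{2-d}+M^2h^2/r^2)$.

A final cube of side $\ell<h$ has a parent with $E_Q>r$. By (9), there are at most $CM^2\ell/r^2$ such cubes, and each contributes at most $C\ell$. Summing over $\ell<h$ gives $CM^2h^2/r^2$.

The total is at most $Ch^{2-d}\le C(M/r)^{2(d-2)/d}$. ∎

*Proof of Theorem 3.2.* Split the integral in Proposition 2.2 over the sets $r/2<\|f\|\le r$, where $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$. Only $r\le\sqrt d$ occurs. Apply Proposition 3.6 and sum the geometric series, using $\beta>0$. ∎

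*Proof of Theorem 3.1.* First let the densities be bounded. Run the PL method with exact values, and project its path to $\Sigma$ and then radially to $S^d$. The result starts at a zero of $g_A$, ends at an $\varepsilon$-bisector, and has length at most $C\eta T$. By (6), these paths satisfy the hypotheses of Lemma 2.1 as $\eta\to0$. Fatou's lemma and Theorem 3.2 give the bound, with a constant independent of $K$.

General densities can be approximated in $L^2$ by their normalized truncations. The test maps then converge uniformly. Lower semicontinuity and Fatou's lemma complete the proof. ∎

### 3.3. Complexity for sampled points

Condition (4) allows the integrals to be replaced by point counts. We charge unit cost for an arithmetic operation, a comparison, and a random sample.

**Corollary 3.7 (Bisectors from samples).** *Let $d\ge3$, and suppose we can draw independent samples from $d$ probability densities on $B$ that are bounded by a known $K\ge1$. With probability at least $3/4$, an $\varepsilon$-bisector can be found in $CK^4\varepsilon^{-6}$ operations.*

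*Proof.* Take the largest admissible $\eta$. Draw $N$ points from each density, and define $\tilde f(v)$ by (1) with the empirical measures.

Across an edge, the difference of the signs in (1) is bounded and is nonzero with probability at most $CK\eta\le C\varepsilon$. By Bernstein's inequality, the second condition in (4) fails on that edge with probability at most $C\exp(-cN\varepsilon\eta^2)$. Hoeffding's inequality gives the bound $C\exp(-cN\varepsilon^2)$ for the first condition at a vertex. There are $O(\eta^{-d})$ vertices and edges. Thus $N=\lceil CK^2\varepsilon^{-3}\log(K/\varepsilon)\rceil$ ensures (4) with probability at least $7/8$.

Draw $A$ independently, and stop the method if it exceeds eight times the bound of Theorem 3.2. The probability of success is at least $(7/8)^2>3/4$. Simplices and values are generated only when needed, so a pivot costs $O(N)$. Since $M\le\sqrt K$, the total cost is at most

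$$CK^{4-2/d}\varepsilon^{-6+4/d}\log(K/\varepsilon)\le CK^4\varepsilon^{-6}.\qquad∎$$

## 4. Long paths

We construct masses for which each coordinate of the moving hyperplane forces many oscillations of the preceding one. For $1\le p\le\infty$, put

$$s_p=1+(d-2)\min\Big\{\frac12,\ 1-\frac1p\Big\},\qquad \beta_p=\frac{d-2}{s_p}.$$

Thus $\beta_p=\beta$ for $p\ge2$, while $\beta_p>\beta$ for $p<2$ and $\beta_1=d-2$. Let $x_0=(0,e_{d-1})\in S^d$. We use the following condition on a model:

$$g_{d-1}(x_0)\ne g_d(x_0).\tag{12}$$

It holds almost surely for $g_A$. It also holds for the projection model of [1, Corollary 2.5] and for the Gaussian model with centers $0,e_1,\dots,e_{d-1}$ in [1, Section 5.1].

**Theorem 4.1 (Lower bound for every distribution of models).** *Fix $d\ge3$, $1\le p\le\infty$, and a random model $g$ with any distribution. There are $c_1,\pi_0>0$ with the following property. For every sufficiently small $\varepsilon$, there are bounded probability densities on $B$ with $\|\rho_i\|_p\le2|B|^{1/p-1}$ and*

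$$\mathbb P\{L_\varepsilon(f,g)\ge c_1\varepsilon^{-\beta_p}\}\ge\pi_0.$$

*If (12) holds almost surely, any $\pi_0<1$ can be prescribed. For $p\ge2$, the densities can be taken uniform on sets of volume $|B|/2$. For $g=g_A$, the PL method with exact values and any admissible mesh makes at least $c_1\eta^{-1}\varepsilon^{-\beta_p}$ pivots on these densities, with probability at least $\pi_0$.*

**Theorem 4.2 (A path of infinite length).** *For each $d\ge3$, there are probability densities $\rho_i\le2/|B|$ on $B$ such that every model satisfying (12) has*

$$\limsup_{\varepsilon\to0}\frac{\log L_\varepsilon(f,g)}{\log(1/\varepsilon)}\ge\beta.$$

*In particular, no zero path of finite length joins such a model to an exact bisector.*

The case $p=\infty$ of Theorem 4.1 implies the cases $2\le p<\infty$. We therefore assume $p=\infty$ or $p<2$, and allow $C$ and $c$ to depend on $p$. Put $n=d-1$.

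### 4.1. Prescribed half-space integrals

We begin with signed densities in $\mathbb R^n$. For a bounded function $b$ of compact support, a number $\theta$, and a unit vector $v=(v'',v_n)\in\mathbb R^{n-1}\times\mathbb R$, put

$$Sb(\theta,v)=\frac12\int_{\mathbb R^n}\operatorname{sgn}(\theta+v\cdot z)\,b(z)\,dz.$$

Fix a smooth odd nondecreasing function $G_0$ that vanishes near $0$, is constant on $[6,\infty)$, and satisfies $|G_0(\theta)-\theta|\le1/100$ on $[-5,5]$. Fix a smooth even function $0\le\chi\le3$, supported in $\frac12\le|\theta|\le3$ and equal to $3$ on $1\le|\theta|\le2$. For a real number $N\ge30$, put

$$G_1(\theta)=\chi(\theta)\sin N\theta.$$

**Lemma 4.3 (Oscillating profiles).** *There are bounded functions $b^0,b^1$ supported in the ball of radius $6$, with $b^0$ independent of $N$, such that*

$$Sb^0(\theta,v)=G_0(\theta),\qquad |Sb^1|\le3,\qquad \|b^1\|_p\le CN^{s_p}.$$

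*If $p=\infty$, then $Sb^1(\theta,v)=G_1(\theta)$. If $p<2$ and $v_n\ne0$, then*

$$\big|Sb^1(\theta,v)-G_1(\theta/|v_n|)\big|\le C\|v''\|/|v_n|.\tag{13}$$

*Proof.* We use Abel inversion. For smooth $h$ on $[0,\infty)$ with bounded support, put

$$\mathcal Rh(t)=\int_{\mathbb R}h(t+s^2)\,ds,\qquad \partial h=-h'/\pi.$$

Polar coordinates give $\mathcal R^2\partial h=h$. If $b(z)=h(\|z\|^2)$, then $Sb$ is independent of $v$ and odd in $\theta$, with derivative $(\mathcal R^{d-2}h)(\theta^2)$.

For $G=G_0$ or $G_1$, the function $H(t)=G'(\sqrt t)$ is smooth and supported in $[0,36]$. We obtain $Sb=G$ by taking

$$h=\partial^jH\quad\text{if }d-2=2j,\qquad h=\mathcal R\partial^{j+1}H\quad\text{if }d-2=2j+1.$$

For $G=G_1$ we have $\|\partial^jH\|_\infty\le CN^{j+1}$. This gives $\|h\|_\infty\le CN^{d/2}$ in the even case.

In the odd case, split the integral defining $\mathcal R(u')$ at $|s|=N^{-1/2}$, and integrate by parts on the outer range. This yields

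$$\|\mathcal R(u')\|_\infty\le2N^{-1/2}\|u'\|_\infty+2N^{1/2}\|u\|_\infty.$$

With $u=\partial^jH$ we get $\|h\|_\infty\le CN^{j+3/2}=CN^{d/2}$. This constructs $b^0$, and also $b^1$ when $p=\infty$.

For $p<2$, let $\psi_N$ be the uniform probability density on the ball of radius $1/N$ in $\mathbb R^{n-1}$. Take $b^1(z)=G_1'(z_n)\psi_N(z'')$. Its $L^p$ norm is at most $CN^{1+(d-2)(1-1/p)}$. Integration in $z_n$ gives $Sb^1=0$ when $v_n=0$, and otherwise

$$Sb^1(\theta,v)=\int G_1\Big(\frac{\theta+v''\cdot z''}{|v_n|}\Big)\psi_N(z'')\,dz''.$$

The remaining assertions follow from $|G_1|\le3$ and $|G_1'|\le CN$. ∎

### 4.2. The densities

We extend these signed densities along rays in $\mathbb R^d$ and add a common positive background.

Write $y=(y',y_d)$ and $w=(w',w_d)$. Let $0<\alpha\le1/12$, and let $q\in\mathbb R^n$ have norm at most $1/2$. For $b=b^0$ or $b^1$, define

$$b[q](y)=\frac{2\operatorname{sgn}y_d}{(\alpha|y_d|)^n}\;b\Big(\frac{y'/y_d-q}\alpha\Big)\qquad\text{for }\tfrac14\le|y_d|\le\tfrac12,$$

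and set it equal to zero elsewhere. This function is odd and supported in $B$, and $\|b[q]\|_p\le C_\alpha\|b\|_p$.

For $w'\ne0$, the substitution $y=\pm s(q+\alpha z,1)$ gives

$$\frac12\int\operatorname{sgn}(w\cdot y-a)\,b[q](y)\,dy=2\sum_\pm\int_{1/4}^{1/2}Sb\Big(\theta\pm\frac a{s\alpha\|w'\|},\,v\Big)\,ds,\tag{14}$$

where

$$\theta=\frac{w'\cdot q+w_d}{\alpha\|w'\|},\qquad v=\frac{w'}{\|w'\|}.$$

The right side of (14) is an average of $Sb$ over symmetric shifts of $\theta$.

Fix affinely independent points $q_1,\dots,q_n$ of norm at most $1/2$ in the hyperplane $z_n=0$ of $\mathbb R^n$. Let $\theta_j$ be the value of $\theta$ for $q=q_j$. Put $\vartheta_j=\theta_j$ if $p=\infty$, and $\vartheta_j=\theta_j/|v_n|$ if $p<2$.

Given $\Lambda\ge1$ and a small $\gamma>0$, set

$$\kappa=\frac1{40\Lambda},\qquad m=\gamma N^{-s_p},\qquad \varepsilon=\frac{\kappa m}8.$$

Define odd functions

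$$\xi_j=m\big(b^0[q_j]-b^1[q_{j+1}]\big)\quad(j<n),\qquad \xi_n=\kappa m\,b^0[q_n],$$

and put

$$\rho_d=\frac{\lambda}{|B|}\mathbf 1_B+\sum_{j=1}^n|\xi_j|,\qquad \rho_j=\rho_d+\xi_j\quad(j\le n),\tag{15}$$

where $\lambda=1-\sum_j\|\xi_j\|_1$. The difference $\phi_j=f_j-f_d$ is the integral (1) of $\xi_j$.

Let $U_\Lambda$ be the set of points of $S^d$ within distance $1/\Lambda$ of $\pm x_0$, and put

$$W=\{x\in S^d:\ \|f(x)\|\le m/8,\ \ |\phi_n(x)|\le3\kappa m\}.$$

**Lemma 4.4 (Equations near the bisector).** *Choose $\alpha$ sufficiently small in terms of $\Lambda$, and then $\gamma$ sufficiently small in terms of $\alpha$. For every $N\ge30$, (15) defines probability densities with $\|\rho_i\|_p\le2|B|^{1/p-1}$. Moreover $W\subset U_{2\Lambda}$, and on $W$ the inequalities*

$$\Big|\frac{\phi_n}{\kappa m}-\vartheta_n\Big|\le\tau,\qquad \Big|\frac{\phi_j}m-\vartheta_j+G_1(\vartheta_{j+1})\Big|\le\tau\quad(j<n)\tag{16}$$

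*hold with $\tau=1/8$.*

*Proof.* We have $\int\xi_j=0$ and $\|\xi_j\|_p\le C_\alpha\gamma$. For small $\gamma$, this gives the first assertion and $\lambda\ge1/2$. Since $\rho_d$ is even,

$$|f_d(a,w)|=\frac12\int_{|w\cdot y|<|a|}\rho_d\ge c|a|\qquad\text{on }S^d.$$

Thus $|a|\le Cm\le C\gamma/N$ on $W$.

Let $x\in W$. If $\|w'\|<1/2$, then $|w_d|>\|w'\|+4|a|$. In that case $\operatorname{sgn}(w\cdot y-a)=\operatorname{sgn}(w_dy_d)$ on the support of $\xi_n$. This would give $|\phi_n|=\kappa mG_0(6)>3\kappa m$, so $\|w'\|\ge1/2$.

The shifts in (14) are therefore at most $C\gamma/(\alpha N)$. Choose $\gamma$ so small that they are less than $1$, and that shifts of twice this size change $G_0$ and $G_1$ by at most $1/100$. Since $|\phi_j|\le m/4$, $|\phi_n|\le3\kappa m$, and $|Sb^1|\le3$, we obtain

$$|G_0(\theta_j)|\le3+\tfrac14+\tfrac1{100},\qquad\text{hence}\quad|\theta_j|\le4\quad(1\le j\le n).$$

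It follows that $|v\cdot(q_j-q_1)|\le8\alpha$. Affine independence gives $\|v''\|\le C\alpha$, and then $|w_d|\le C\alpha$. Hence $x$ is within $C\alpha$ of $\pm x_0$, and $W\subset U_{2\Lambda}$ for small $\alpha$.

Finally, (13), (14), and the choice of $G_0$ bound each left side of (16) by $3/100+C\alpha\le1/8$. ∎

### 4.3. Forced oscillation

Call a path in $S^d$ *$\Lambda$-constrained* if it has the following three properties:

1. It starts outside $U_{2\Lambda}$.
2. It ends at a point with $\|f\|\le2\varepsilon$.
3. At each of its points $x\in U_{2\Lambda}$, some $z\in\mathbb R^d$ satisfies $\|z-f(x)\|\le\varepsilon$ and $\|z\|\le\Lambda|z_n-z_d|$.

**Lemma 4.5 (Length of a constrained path).** *Suppose that $W\subset U_{2\Lambda}$ and that (16) holds on $W$ with $\tau=1/4$. Then every $\Lambda$-constrained path has length at least $c\alpha N^{d-2}$.*

*Proof.* At the final point, $|\phi_n|\le4\varepsilon=\kappa m/2$. This point lies in $W$ and has $|\vartheta_n|\le3/4$. Take the longest final subpath contained in $W$. At its first point, one of the two inequalities defining $W$ is an equality. By the third property, at that point

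$$\|f\|\le\Lambda(|\phi_n|+3\varepsilon)\le4\Lambda\kappa m<m/8.$$

Hence $|\phi_n|=3\kappa m$ and $|\vartheta_n|\ge11/4$ there. Along the subpath, $\vartheta_n$ therefore crosses $[1,2]$ or $[-2,-1]$.

On $W$ we have $|\phi_j|\le m/4$, so (16) gives

$$|\vartheta_j-G_1(\vartheta_{j+1})|\le\tfrac12\qquad(j<n).$$

On either of the two intervals, $G_1(\theta)=3\sin N\theta$ passes between $-3$ and $3$ at least $N/\pi-2\ge N/4$ times. Each crossing by $\vartheta_{j+1}$ thus forces at least $N/4$ crossings of $[1,2]$ by $\vartheta_j$, during nonoverlapping time intervals.

By induction, $\vartheta_1$ has total variation at least $(N/4)^{n-1}$. Its gradient is at most $C/\alpha$ on $U_{2\Lambda}$, and $n-1=d-2$. ∎

Call a model *$\Lambda$-good* if $\|g\|<\Lambda|g_n-g_d|$ on $U_\Lambda$. By continuity, a model satisfying (12) is $\Lambda$-good for all large $\Lambda$.

Let $g$ be $\Lambda$-good, and let $f'$ be any test map with $\sup\|f'-f\|\le\varepsilon/2$. Every path in the definition of $L_\varepsilon(f',g)$ is then $\Lambda$-constrained. Indeed, $g$ has no zero in $U_\Lambda$. At a point of the path in this set we therefore have $t>0$, and $z=f'(x)$ is a scalar multiple of $g(x)$.

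*Proof of Theorem 4.1.* Every model has $g_i(x)\ne g_j(x)$ for some indices $i,j$ and some $x$ on the equator $a=0$. Otherwise, by oddness, $g$ would vanish somewhere on every great circle of the equator. Since $d\ge3$, one of these circles avoids the zero pair of $g$, which is a contradiction.

The point $x$ can be taken from a fixed countable dense set. Hence one triple $(x,i,j)$ works with positive probability. After rotating $\mathbb R^d$ and renumbering the masses, we may assume that (12) has positive probability.

Take any smaller $\pi_0>0$, and choose $\Lambda$ so that $g$ is $\Lambda$-good with probability at least $\pi_0$. Fix $\alpha$ and $\gamma$ as in Lemma 4.4. Every sufficiently small $\varepsilon$ equals $\kappa\gamma N^{-s_p}/8$ for some $N\ge30$. For a $\Lambda$-good model and $f'$ as above, Lemma 4.5 gives

$$L_\varepsilon(f',g)\ge c\alpha N^{d-2}\ge c_1\varepsilon^{-\beta_p}.$$

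If $p=\infty$, then $0\le|B|\rho_i/2\le1$. Divide $B$ into cells by a fine grid. In each cell, choose a subset whose volume is $|B|/2$ times the $\rho_i$-mass of the cell. The union has volume $|B|/2$, and its uniform density gives every cell the same mass as $\rho_i$. The cells meeting any one hyperplane have uniformly small total mass. For a fine enough grid, the new test map $f'$ is therefore within $\varepsilon/2$ of $f$.

Finally, let $g_A$ be $\Lambda$-good, and consider the projection to $S^d$ of the PL path for $f'$. When $\varepsilon$ is small, so is $\eta$. A simplex whose projection meets $U_{2\Lambda}$ then projects into $U_\Lambda$. By (6), the vector $z=f'_\eta(v)$ is a multiple of $Au$ there. It lies within $\varepsilon/8+\varepsilon/2$ of $f(x)$, so the projected path is $\Lambda$-constrained. Each pivot contributes length at most $C\eta$. This proves the last assertion after decreasing $c_1$. ∎

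*Proof of Theorem 4.2.* We superpose the constructions for $p=\infty$ and $\Lambda=k=1,2,\dots$. Denote the parameters of stage $k$ by a subscript, and put $\varepsilon_0=1$. At stage $k$, choose parameters satisfying Lemma 4.4 in the following order.

1. Take $\alpha_k$ so small that $G_0$ and $\chi$ vanish for $|\theta|\le5\alpha_k/\alpha_l$, for all $1\le l<k$.
2. Take $\gamma_k$ so small that $\sum_j\|\xi_j^{(k)}\|_\infty\le2^{-k-2}|B|^{-1}\min_{l<k}\varepsilon_l$ for every value of $N_k$.
3. Take $N_k$ so large that $\varepsilon_k\le2^{-k-1}$ and the bound in Lemma 4.5 is at least $\varepsilon_k^{-\beta+1/k}$.

The third choice is possible because $\varepsilon_k$ is proportional to $N_k^{-d/2}$. Define the densities by (15) with $\xi_j=\sum_k\xi_j^{(k)}$. The second condition gives $\lambda\ge1/2$ and $\rho_i\le2/|B|$.

Fix $k$, and define $W$ and $\theta_j$ using the parameters of stage $k$ and the full map $f$. The later stages change each $\phi_j$ by at most $\varepsilon_k/16=\kappa_km_k/128$. The bound $|a|\le Cm_k$ on $W$ holds as before.

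Since $G_0$ is odd and nondecreasing, (14) shows that the contributions of $b^0[q_j]$ from different stages never have opposite signs. They cannot cancel. The proof of Lemma 4.4, applied to $\phi_n$, therefore gives $\|w'\|\ge1/2$ and $|\theta_n|\le4$ on $W$.

Suppose that $|\theta_{j+1}|\le4$ at a point of $W$. By (14) and the first condition, all earlier terms centered at $q_{j+1}$ contribute zero there. The same argument, applied to $\phi_j$, gives $|\theta_j|\le4$. By descending induction this holds for every $j$, so the earlier stages contribute nothing to any $\phi_j$ on $W$.

Thus $W\subset U_{2k}$, and (16) holds with $\tau=1/8+1/128<1/4$. A model satisfying (12) is $k$-good for all large $k$. For these $k$, Lemma 4.5 gives $L_{\varepsilon_k}(f,g)\ge\varepsilon_k^{-\beta+1/k}$. ∎

**Remark 4.6.** Theorem 4.1 concerns the linear homotopy (2) and models chosen without reference to the data. It does not cover the data-dependent models of [1, Theorem 4.2], and it is not a lower bound for arbitrary algorithms. For $p<2$ we have proved only the lower bound $\beta_p$, and the exact exponent remains open.

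## References

1. O. R. Musin, *Finding solutions with the Borsuk–Ulam theorem*, arXiv:2610.39092, 2026.
2. M. D. Meyerson and A. H. Wright, *A new and constructive proof of the Borsuk–Ulam theorem*, Proc. Amer. Math. Soc. 73 (1979), 134–136.
3. I. Bárány, *Borsuk's theorem through complementary pivoting*, Math. Programming 18 (1980), 84–88.
4. J. Renegar, *Rudiments of an average case complexity theory for piecewise-linear path following algorithms*, Math. Programming 40 (1988), 113–163.
5. F. Natterer, *The Mathematics of Computerized Tomography*, Teubner and Wiley, 1986.
6. M. Sh. Birman and M. Z. Solomyak, *Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$*, Mat. Sb. 73 (1967), 331–355.
7. Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann. 264 (1983), 495–515.
8. J. Bourgain, M. V. Korobkov, and J. Kristensen, *On the Morse–Sard property and level sets of $W^{n,1}$ Sobolev functions on $\mathbb R^n$*, J. Reine Angew. Math. 700 (2015), 93–112.
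9. V. Klee and G. J. Minty, *How good is the simplex algorithm?*, in Inequalities III, Academic Press, 1972, 159–175.
10. M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal. 75 (2012), 1282–1289.
11. M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity 5 (1989), 379–416.
12. C.-Y. Lo, J. Matoušek, and W. Steiger, *Algorithms for ham-sandwich cuts*, Discrete Comput. Geom. 11 (1994), 433–452.
13. M.-C. Brandenburg, J. A. De Loera, and C. Meroni, *From ham-sandwich to centerpoints: semialgebraic algorithms for cutting polytopal measures*, arXiv:2607.02400, 2026.
14. S. Bereg, *Computing generalized ham-sandwich cuts*, Inform. Process. Lett. 112 (2012), 532–534.
15. A. Filos-Ratsikas and P. W. Goldberg, *The complexity of splitting necklaces and bisecting ham sandwiches*, Proc. 51st ACM Symposium on Theory of Computing, 2019, 638–649.
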